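# Solvability of the Output Corridor Problem for a Cohort of Plants by a Single Pulse-Modulated Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pulse-modulated controller computes the weight of an impulse and the time to the next one from the current output reading alone. It is proven that, with piecewise constant modulation functions, such a controller can follow to any accuracy a continuous dosing rule that depends on the unmeasured state and the unknown model. The plants form a compact family of minimal single-input single-output linear systems of common order and relative degree $r\ge2$, followed by a power or Hill nonlinearity. The rule is followed, except for at most $2r-2$ initial doses, while the state stays in a compact set free of equilibria and of singular points of the nonlinearity. For stable positive plants, one controller therefore brings the whole family into any prescribed positive output corridor, from every nonnegative initial state. The results are existence theorems: the construction requires frequent small auxiliary impulses and accurate measurements.

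## 1. Introduction

Static output feedback is the simplest way of closing a control loop, and it is often insufficient. The usual remedies give the controller a memory or a clock. Examples are finite automata (Artstein, 1996), time-varying gains (Artstein and Weiss, 2005), and stored output samples (Zhang and Fridman, 2026). Self-triggered output controllers select their own sampling times, but normally keep a state estimate for that purpose (Gleizer and Mazo, 2020).

Pulse-modulated feedback (Gelig and Churilov, 1998) stores no measurements and does not know the current time. Each reading is converted into a dose and a waiting time by two fixed functions. This mechanism has been used to model pulsatile endocrine regulation (Churilov et al., 2009) and to keep a drug effect within a corridor of values (Medvedev et al., 2023).

For a known third-order cascade, Medvedev and Proskurnikov (2026a) proved that every positive corridor is spanned by a periodic solution with one impulse per period, a 1-cycle. The dose and the period vary widely over their cohort of 48 patient models. Conditions for global attractivity under feedback have been obtained for a known first-order plant (Medvedev and Proskurnikov, 2026b). In the third-order case, the loop can be bistable or chaotic (Medvedev et al., 2025a), and controllers tuned to the mean patient reduce corridor violations without removing them (Medvedev et al., 2025b). As the model of an actual patient is unknown, the question is whether *one* pair of modulation functions can serve the whole cohort.

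This paper makes two contributions, both for compact families of minimal plants with a common relative degree of at least two. First, a pulse modulator with piecewise constant characteristics is shown to reproduce model-based state feedback on compact sets of regular non-equilibrium states. Second, the cohort corridor problem is solved globally for stable positive plants, with each plant receiving approximately its own prescribed regimen. Two further results put this in context. Stable 1-cycles under smooth monotone modulation tolerate only a bounded spread of gains in a third-order cascade. With signed impulses, frequency modulation practically stabilizes plants for which every static amplitude modulation fails.

The construction draws on known ideas. Signalling through the plant goes back to Witsenhausen (1968). Sampling instants carry information in Kofman and Braslavsky (2006), and memoryless robots store data in their positions in Di Luna et al. (2018). Here, data must be stored in a scalar signal whose motion is unknown and reverses direction, and the controller must recover from an arbitrary initial condition.

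Section 2 states the problem and Section 3 collects the background. The main results are given in Section 4 and applied in Section 5. Section 6 contains the proofs.

## 2. Problem definition

Consider the Wiener plant
$$\dot x=Ax+Bu,\qquad z=Cx,\qquad y=\varphi_\gamma(z)\triangleq|z|^\gamma\operatorname{sgn}z, \tag{1}$$
where $x\in\mathbb R^d$, the signals $u,y$ are scalar, and $\gamma>0$. The plant is linear when $\gamma=1$. Hill functions reduce to (1) by a fixed change of the measurement scale, see Section 5.1.

A **cohort** is a compact set $\mathcal P$ of plants $p=(A,B,C,\gamma)$ that are controllable and observable and share the order $d$ and the relative degree $r\ge2$. Thus
$$CB=\dots=CA^{r-2}B=0,\qquad b\triangleq CA^{r-1}B\neq0 .$$
The cohort is **positive** if every $A$ is Hurwitz and Metzler and $B,C\ge0$. A positive plant is a **cascade** if $r=d$ and its poles are real.

The input is $u=\sum_{n\ge0}\lambda_n\delta(t-t_n)$, where $t_0=0$ and
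$$y_n=y(t_n)+e_n,\qquad \lambda_n=F(y_n),\qquad t_{n+1}-t_n=T_n=\Phi(y_n). \tag{2}$$
The numbers $y_n$ are called *readings*. The errors $e_n$ are arbitrary subject to $|e_n|\le\eta$. The state jumps by $\lambda_nB$ at $t_n$, and $x(t_n)$ denotes its value before the jump. The output is continuous.

A *step function* is constant on each interval of a finite partition of $\mathbb R$. Positive step functions satisfy the customary bounds $0<F_1\le F\le F_2$ and $0<\Phi_1\le\Phi\le\Phi_2$.

**Cohort corridor control problem:** Given a positive cohort and $0<y^*_{\min}<y^*_{\max}$, find one pair of positive functions $F,\Phi$ such that, for every $p\in\mathcal P$ and every $x(0)\ge0$,
$$y(t)\in[y^*_{\min},y^*_{\max}]\quad\text{for all sufficiently large }t. \tag{3}$$

## 3. Background

**1-cycles.** Impulses of weight $\lambda$ and period $T$ produce in a stable plant the periodic response
$$z^*(t)=\lambda Ce^{At}(I-e^{AT})^{-1}B,\qquad 0\le t\le T. \tag{4}$$
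The state before each impulse is $X=\lambda(e^{-AT}-I)^{-1}B$.

**Proposition 1** (Medvedev and Proskurnikov, 2026a, Theorem 1). *For a third-order cascade with distinct poles and any $0<z_1<z_2$, there exist $\lambda,T>0$ such that $\min z^*=z_1$ and $\max z^*=z_2$.*

**Positive plants.** Write $g(t)=Ce^{At}B$. For a Metzler matrix, each entry of $e^{At}$ either vanishes identically or is positive for all $t>0$. Minimality then gives $g(t)>0$ and, elementwise, $Ce^{At}>0$ for $t>0$.

Let $-a<0$ be the Perron eigenvalue of $A$. By controllability, the equations $PA=-aP$, $PB=1$ have a unique solution $P$, which depends continuously on the plant. It is nonnegative by the Perron–Frobenius theorem. The variable $s=Px$ obeys
$$\dot s=-as+u. \tag{5}$$

**Dosing rules.** Denote $\xi=(p,x)$. A function of $\xi$ or of $p$ is *invariant* if it does not depend on the choice of state coordinates. A *dosing rule* is a pair of continuous invariant functions $\Gamma(\xi)$ and $\Lambda(\xi)\ne0$, read as "give the dose $\Lambda$ when $\Gamma>0$". Its direct implementation would require both the state and the model.

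**Divided differences.** Let $z^{(r-2)}$ be absolutely continuous and $\theta_1<\dots<\theta_r$. Then
$$(r-1)!\sum_{j=1}^r\frac{z(\theta_j)}{\prod_{i\ne j}(\theta_j-\theta_i)} \tag{6}$$
is the mean of $z^{(r-1)}$ with respect to a probability density on $[\theta_1,\theta_r]$ (de Boor, 2005). Adding a constant to $z$ does not change (6).

## 4. Main Results

The controllers below single out a set $\mathcal B$ of readings. An impulse is called a *bolus* if $y_n\in\mathcal B$, and *auxiliary* otherwise. The auxiliary impulses imitate a basal infusion of rate $u_0$, which may be zero.

**Theorem 1.** *Let $\mathcal P$ be a cohort, $u_0\ge0$, and $\mathcal K\subset\mathcal P\times\mathbb R^d$ a compact set on which $Ax+Bu_0\ne0$. Assume that either $Cx\ne0$ throughout $\mathcal K$ or $\gamma=1$ throughout $\mathcal K$. For every dosing rule $(\Gamma,\Lambda)$ on $\mathcal K$ and every $\varepsilon>0$, there exist step functions $F$ and $0<\Phi\le\varepsilon$, a set $\mathcal B$, and $\eta>0$ with the following properties.*

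*(i) If $y\notin\mathcal B$, then $u_0<F(y)/\Phi(y)\le u_0+\varepsilon$. If $y\in\mathcal B$, then $|F(y)-\Lambda(\xi)|<\varepsilon$ for some $\xi\in\mathcal K$ whose output is within $\varepsilon$ of $y$.*

*Moreover, for every solution of (1), (2) and every open time interval $\mathcal I$ on which $\xi(t)\in\mathcal K$:*

*(ii) All boluses in $\mathcal I$, except possibly the first $2r-2$, are **correct**, meaning that*
$$\Gamma(\xi(t_n))>0,\qquad|\lambda_n-\Lambda(\xi(t_n))|<\varepsilon .$$

*(iii) Every subinterval of $\mathcal I$ of length $\varepsilon$ on which $\Gamma(\xi(t))\ge\varepsilon$ contains a bolus.*

For positive plants, the restriction to a compact set of states can be removed.

**Theorem 2.** *Let $\mathcal P$ be a positive cohort and $\lambda^*(p),T^*(p)$ positive continuous invariant functions. Denote by $y_{\min}(p),y_{\max}(p)$ the extreme outputs of the corresponding 1-cycle. For every $\nu>0$, there exist positive step functions $F,\Phi$, a set $\mathcal B$, and $\eta>0$ such that the following holds for all $p\in\mathcal P$ and $x(0)\ge0$.*

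*(a) From some time on, the boluses have weights within $\nu$ of $\lambda^*(p)$ and spacings within $\nu$ of $T^*(p)$, while the auxiliary impulses satisfy $\lambda_n\le\nu T_n$.*

*(b) The lower and upper limits of $y(t)$ as $t\to\infty$ are within $\nu$ of $y_{\min}(p)$ and $y_{\max}(p)$, respectively.*

*(c) If $\mathcal P$ consists of cascades and $x(0)=0$, then $y(t)\le y_{\max}(p)+\nu$ for all $t\ge0$.*

**Corollary 1.** *The cohort corridor control problem is solvable by step functions for every positive cohort and every corridor, and the solution tolerates sufficiently small measurement errors. For a cohort of cascades started at $x(0)=0$, the output can also be kept below $y^*_{\max}$ at all times.*

The idea of the proof is that frequency modulation can measure a derivative. Suppose that the controller samples rapidly until the output reaches a mark $m$, and then waits for a time $\tau$. The next reading is close to $m+\tau\dot y$ and so reveals $\dot y$. Knowing $\dot y$, the controller can time the following reading to fall into an interval of its choice. That choice is a memory.

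Repeating this operation within a narrow band of outputs records enough of the response to determine the plant and its state. The recording may fail if the output turns around within the band. The dose given at the end of each recording is therefore adjusted slightly, so that the next band is met transversally.

**Remark 1.** The functions obtained are discontinuous and have very many steps. No useful lower bounds on $F_1$, $\Phi_1$, or $\eta$ are claimed. The results settle solvability in the class (2); they do not constitute a clinical design.

## 5. Applications

### 5.1 Model cohort

The atracurium model studied by Medvedev and Proskurnikov (2026a) is a unit-gain cascade with poles $-\alpha,-4\alpha,-10\alpha$ and output $\bar y$. The measured effect, in percent, is
$$\frac{100\,C_{50}^\gamma}{C_{50}^\gamma+\bar y^\gamma}=\frac{100}{1+y},\qquad y=(\bar y/C_{50})^\gamma .$$
Absorbing $C_{50}$ into $C$ gives (1), and the clinical range of 2–10% becomes $y\in[9,49]$.

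The rectangle $0.0270\le\alpha\le0.0524$, $1.4030\le\gamma\le5.5619$ contains all 48 identified models and is a positive cohort of cascades. By Corollary 1, one controller brings the entire rectangle into the clinical range, with no overdose from the drug-free state.

On a finite cohort, every assignment of regimens is continuous. Proposition 1 may thus be applied to each of the 48 models with a slightly narrower corridor. Theorem 2 then gives one controller that ultimately administers to each model approximately its own corridor-spanning regimen.

### 5.2 The limit of monotone modulation

Corollary 1 allows any finite spread of gains and any corridor. The established design, based on a stable 1-cycle under monotone modulation, does not.

**Proposition 2.** *Let*
$$A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\0&g_2&-a_3\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad y=kx_3,\qquad a_i,g_i>0 .$$
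*Let $F,\Phi$ be positive and continuously differentiable, with $F'\le0\le\Phi'$, and let $\eta=0$. Suppose that, for each $k\in[k_1,k_2]\subset(0,\infty)$, there is a 1-cycle in the corridor at which the Jacobian of the map $x(t_n)\mapsto x(t_{n+1})$ is Schur stable. Then*
$$k_2/k_1\le(y^*_{\max}/y^*_{\min})^{c},$$
*where $c$ depends only on $A$.*

### 5.3 Static output stabilization

Theorem 1 requires neither positivity nor stability. This leads to a strict separation between frequency and amplitude modulation.

**Theorem 3.** *Let $(A,B,C)$ be minimal, $CB=0$, $\gamma=1$, and $0<R_1<R_2$. There exist step functions $F$ (of variable sign) and $\Phi>0$, and a number $\eta>0$, such that every solution with $|x(0)|\le R_2$ ultimately satisfies $|x(t)|\le R_1$. If $\operatorname{tr}A\ge0$, this is impossible with a constant $\Phi$ and any Borel function $F$, even for $\eta=0$.*

Both statements apply, for example, to the harmonic oscillator with position output and to every chain of two or more integrators.

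## 6. Proofs of the Main Results

The controller of Theorem 1 is constructed in Sections 6.1–6.3. The constants are chosen in the order
$$\vartheta;\quad\Delta,\rho;\quad\Delta';\quad\sigma;\quad\mu,\delta;\quad v_0;\quad w;\quad N,h,\eta .$$

### 6.1 Levels and sites

Transform every plant to the observability canonical form. This map is continuous on the compact set $\mathcal K$, so $\Gamma$ and $\Lambda$ descend to continuous functions on its image. Hence it can be assumed that plants with equal transfer functions and equal $\gamma$ coincide.

Assume also that $\varepsilon\le\min\{1,\frac12\min|\Lambda|\}$, and put $\beta=\frac12\min|\Lambda|\cdot\min|b|$. The construction will ensure that
$$\Phi\le\sigma\ \text{ everywhere},\qquad u_0<F/\Phi\le u_0+2\rho\ \text{ outside }\mathcal B, \tag{7}$$
where $2\rho\le\varepsilon$. A subinterval of $\mathcal I$ is called *quiet* if it contains no bolus.

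On $\mathcal K$, the quantities $\dot y=\varphi_\gamma'(z)CAx$ and $z^{(r-1)}=CA^{r-1}x$ are bounded and uniformly Lipschitz in $x$. Let $|\dot y|\le v_1$. If $[t',t'']$ is quiet and its impulses have $T_n\le\theta$, their total weight is at most $(u_0+1)(t''-t'+\theta)$. Hence
$$|\dot y(t'')-\dot y(t')|+|z^{(r-1)}(t'')-z^{(r-1)}(t')|\le H(t''-t'+\theta), \tag{8}$$
where $H>0$ depends only on $\mathcal K$ and $u_0$.

Since $g(t)=bt^{r-1}/(r-1)!+O(t^r)$ uniformly, one can fix $\vartheta>0$ such that
$$2\vartheta<\varepsilon,\qquad 8rH\vartheta<\beta,\qquad g\neq0\text{ on }(0,\vartheta]\text{ for all plants}. \tag{9}$$

**Lemma 1.** *There is $\Delta>0$ such that, for all sufficiently small $\rho$ and $\sigma$, the oscillation $\sup y-\inf y$ exceeds $4\Delta$ on every quiet interval of length $\vartheta$.*

*Proof.* Otherwise, there is a sequence of quiet intervals along which $\rho$, $\sigma$, and the oscillation tend to zero. By (7), the integrals of the inputs converge uniformly to $u_0t$. A subsequence of the trajectories therefore converges to a solution of $\dot x=Ax+Bu_0$ in $\mathcal K$ with constant output. Then $Ce^{At}(Ax(0)+Bu_0)\equiv0$. Observability gives $Ax(0)+Bu_0=0$, which is excluded on $\mathcal K$. ∎

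Fix such $\Delta$ and $\rho$. Put
$$v_*=\frac{\Delta}{4\vartheta},\qquad \vartheta'=\min\Big\{\frac\Delta{2v_1},\frac{v_*}{2H}\Big\},$$
and choose $0<\Delta'\le v_*\vartheta'/4$ so that $\Delta/\Delta'$ is an integer. The multiples of $\Delta'$ between the extreme outputs on $\mathcal K$ are called *levels*.

Fix $\sigma<\vartheta$ so small that Lemma 1 applies, $2H\sigma\le v_*$, and $v_1\sigma\le\Delta'/8$. Require also that an auxiliary impulse be too small to connect the disjoint compact sets $\{\Lambda>0\}$ and $\{\Lambda<0\}$.

The *site* of a level $c$ is the interval $[c-w,c+w]$. Outside the sites, set
$$\Phi=h,\qquad F=(u_0+\rho)h .$$
The constants still to be chosen will satisfy
$$w\le\Delta'/8,\qquad 2v_0\le\min\{v_*,v_1\},\qquad 2v_1h\le w,\qquad\eta=v_0h/4 . \tag{10}$$
Consecutive readings in $\mathcal I$ then differ by at most $\Delta'/4$, which is less than the gap between sites. A step of duration $h$ changes the reading by less than $2v_1h$ and cannot skip a site. If $y$ moves monotonically with speed at least $v_0$, such a step moves the reading in the same direction by at least $v_0h/2$.

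A firing time $t_n$ is a *proper entry* if $t_{n-1},t_n\in\mathcal I$, the reading $y_{n-1}$ is outside all sites, $y_n$ is in a site, and $|\dot y(t_n)|\ge2v_0$.

**Lemma 2.** *A quiet interval of length at most $\vartheta$ on which the oscillation of $y$ is at least $\Delta/2$ contains a proper entry. In particular, every quiet interval of length $\vartheta$ contains one.*

*Proof.* The interval has length at least $\Delta/(2v_1)$ and contains a point where $|\dot y|\ge2v_*$. By (8), $y$ is monotone with speed at least $v_*$ on a subinterval of length $\vartheta'$. There it covers a distance of at least $4\Delta'$. Some reading thus falls into a gap such that the next site is crossed within the subinterval. The following steps have duration $h$, and they enter that site with speed at least $v_*\ge2v_0$. The last statement follows from Lemma 1. ∎

### 6.2 The choice of weights

Suppose that an impulse $\lambda$ is applied at $\xi\in\mathcal K$ at time zero, followed by a wait $\sigma$ and then by an infusion of rate $u_0+\rho$. The linear output would be
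$$\hat z(t)=f(t)+\lambda g(t),\qquad f(t)=Ce^{At}x+(u_0+\rho)\int_0^{t-\sigma}g(\tau)\,d\tau .$$
Write $z_c=\varphi_\gamma^{-1}(c)$. The weight $\lambda$ is *transversal for $\xi$ with margin $\mu>0$* if, for every level $c$,
$$|\hat z(\sigma)-z_c|>\mu,\qquad|\hat z(t)-z_c|+|\dot{\hat z}(t)|>\mu\quad(\sigma\le t\le\vartheta). \tag{11}$$

For a fixed $\xi$, all but finitely many weights are transversal with some margin. Indeed, by (9), the function $(z_c-f)/g$ is analytic in a neighborhood of $[\sigma,\vartheta]$. It suffices that $\lambda$ avoid its value at $\sigma$ and its finitely many critical values. For fixed $\lambda$ and $\mu$, condition (11) is open in $\xi$.

For a level of the form $c=j\Delta$, $j\in\mathbb Z$, define the compact set
$$D_c=\{\xi\in\mathcal K:\ \Gamma(\xi)\ge\varepsilon,\ (-1)^j\Lambda(\xi)>0\}.$$
For all other levels, let $D_c=\emptyset$. To each $\xi\in\mathcal K$ with output $c$, assign a transversal weight $\lambda$ and a relatively open neighborhood on which $\lambda$ has a common margin, as follows.

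- If $\xi\in D_c$, choose them so that $\Gamma>0$ and $|\lambda-\Lambda|<\varepsilon$ on the neighborhood. It is called a *bolus neighborhood*.
- If $\xi\notin D_c$, choose $u_0\sigma<\lambda<(u_0+2\rho)\sigma$ and a neighborhood disjoint from $D_c$.

For each level, retain finitely many neighborhoods covering $\{\xi\in\mathcal K:y=c\}$, and let $\mu$ be the smallest of all their margins. By compactness and the Lebesgue covering lemma, there is $\delta>0$ with the following property:

(L) Every nonempty subset of $\mathcal K$ of diameter at most $\delta$, whose outputs are within $\delta$ of a level $c$, lies in one neighborhood retained for $c$.

Now fix $v_0>0$ satisfying (10) and
$$2v_0\le\tfrac14\mu\min_{\mathcal K}\varphi_\gamma'(z). \tag{12}$$
Then fix $w>0$ with $w\le\Delta'/8$, $w<\varepsilon$, $2w\le\delta$, and $5Hw\le v_0^2$, so small that, for all plants and levels,
$$|y-c|\le2w\ \Longrightarrow\ |\varphi_\gamma^{-1}(y)-z_c|<\min\Big\{\frac\mu4,\frac{\beta\sigma^{r-1}}{4\,r!}\Big\}. \tag{13}$$

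### 6.3 Recording the response within a site

Let $N\ge2$ be an integer. A *word* is an element of $\{1,\dots,N\}^N$. Its letters refer to the $N$ equal subintervals of $[v_0,v_1]$. Put $K=N^N$ and $\kappa=v_0/(64K)$.

Divide each site into $N$ equal *segments*, and each segment into at least three equal *blocks*, of a length $\ell$ so small that $10H\ell\le\kappa v_0$. Define
$$L=\frac{\ell}{2K},\qquad\tau=\frac L{4v_1},\qquad\omega=\frac{\kappa\tau}4,\qquad h=\frac\omega{2v_1},\qquad\eta=\frac{v_0h}4 .$$
These values comply with (10), and $2\eta<\omega$.

Every block except the two outermost ones is divided into $2K$ *lanes* of length $L$: one ascending and one descending lane for each word. One more ascending lane is placed at the bottom of the site and one descending lane at its top, both with the word $(1,\dots,1)$. On the rest of the outermost blocks, $\Phi=h$.

The ascending lanes of the second highest block and the descending lanes of the second lowest block are *terminal*. On them, $\Phi=\sigma$.

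On a nonterminal ascending lane with midpoint $m$, lying in the $j$th segment, put
$$\Phi(y)=\begin{cases}h,&y<m,\\ \tau,&m\le y<m+\omega,\\ (q-\hat y)/\hat v,&y\ge m+\omega .\end{cases} \tag{14}$$
The quantities in the last line are defined as follows.

- $\hat y$ is $y$ rounded down to the grid $m+\omega\mathbb Z$.
- $\hat v$ is the point of $[v_0,v_1]$ nearest to $(\hat y-m)/\tau$.
- The *updated word* is the word of the lane with its $j$th letter replaced by the number of a subinterval containing $\hat v$.
- $q$ is the center of the lower half of the ascending lane that carries the updated word in the next block above.

Descending lanes are treated symmetrically. Outside the terminal lanes, $0<\Phi\le2\ell/v_0\le w/v_0$. For large $N$, one also has $2\ell/v_0\le\sigma$.

The amplitude modulation supplies a test signal. Outside the terminal lanes, set $F=U\Phi$, where $U(y)=u_0+2\rho$ on the middle third of each site and $U(y)=u_0+\rho$ elsewhere.

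**Lemma 3.** *After a proper entry, as long as the time remains in $\mathcal I$, the readings visit one lane in each successive block until they reach a terminal lane. The speed stays at least $v_0$. The $j$th letter of the terminal word gives, within $v_1/N+\kappa$, the mean speed over one step made in the $j$th segment.*

*Proof.* Let $\dot y>0$ at the entry. While the readings are in the site and $\dot y\ge v_0$, the time since the entry is at most $3w/v_0$. A further nonterminal step takes at most $w/v_0$. By (8), the speed differs from its entry value by at most $5Hw/v_0\le v_0$. By induction, $\dot y\ge v_0$ until a reading is terminal or outside the site. The same bound holds on the step preceding the entry, so the first reading lies in the lower half of the bottom lane.

Suppose that a reading lies in the lower half of a nonterminal ascending lane. Steps of duration $h$ raise it by at least $v_0h/2$ and by less than $\omega$. Hence some reading $y_n$ falls into $[m,m+\omega)$.

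Let $\bar v\in[v_0,v_1]$ be the mean speed over the next step, of duration $\tau$. Then
$$\omega\le v_0\tau-\omega\le y_{n+1}-m\le L/4+2\omega<L/2,$$
so the last case of (14) applies to $y_{n+1}$. Moreover, $|\hat y-m-\bar v\tau|\le2\omega$, whence $|\hat v-\bar v|\le\kappa/2$.

By (8), the mean speed over the following step differs from $\bar v$ by at most $5H\ell/v_0\le\kappa/2$. Since $0<q-\hat y\le2\ell$,
$$|y_{n+2}-q|\le2\omega+2\ell\kappa/v_0=2\omega+L/16<L/8 .$$
Thus $y_{n+2}$ lies in the lower half of the intended lane, and the argument repeats. Each segment has at least three blocks, so every letter is written at least once. ∎

A piece of trajectory in $\mathcal K$ from a proper entry to the terminal reading is called a *passage*. It does not depend on the values of $F$ on the terminal lanes, which are still undefined. For a terminal lane, let $\mathcal E\subset\mathcal K$ be the set of final pairs $\xi$ of all passages ending in it, over all plants and measurement errors.

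**Lemma 4.** *For all sufficiently large $N$, each set $\mathcal E$ has diameter at most $\delta$.*

*Proof.* Suppose not. Then, along a sequence $N\to\infty$, there are two passages with the same terminal word whose final pairs are more than $\delta$ apart. One can assume that the site and the direction, say upward, are fixed.

Start both passages at time zero. Their durations are bounded and their step lengths tend to zero. Along a subsequence, the plants, durations, and trajectories converge. Each impulse has weight $U(y_n)T_n$, and the discontinuities of $U$ are crossed with speed at least $v_0$. Hence both limits are solutions in $\mathcal K$ of
$$\dot x=Ax+BU(y)$$
that rise from $c-w$ to $c+w$. By Lemma 3, they have the same positive speed at each value of the output. Their outputs, and thus their inputs, coincide as functions of time.

When the output crosses $c\mp w/3$, the derivative $y^{(r)}$ jumps by
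$$\pm\rho\,b\,\gamma\,|c\mp w/3|^{1-1/\gamma}.$$
If $Cx\ne0$ on $\mathcal K$, these two output values have the same sign, and the ratio of the jumps determines $\gamma$. Otherwise $\gamma=1$ by assumption. The two limits therefore have the same $\gamma$ and the same $z(t)$.

Continue $z$ analytically from the first third of the site, and subtract the result from $z$ on the middle third. The difference is $\rho$ times the step response of the linear block. The transfer functions thus agree, and so do the plants. By observability, the states agree as well. This contradicts the distance between the final pairs. ∎

Fix $N$ so large that Lemma 4 and the bound $\Phi\le\sigma$ hold. Replacing the infusion in Section 6.2 by impulses $(u_0+\rho)h$ of period $h$ changes the state by $O(h)$. Take $N$ large enough that the resulting changes in $\hat z$ and $\dot{\hat z}$ on $[\sigma,\vartheta]$ are below $\mu/4$.

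It remains to define $F$ on the terminal lanes. If $\mathcal E\ne\emptyset$, property (L) places $\mathcal E$ in one retained neighborhood. Let $F$ be the weight assigned to that neighborhood, and include the lane in $\mathcal B$ precisely when it is a bolus neighborhood. If $\mathcal E=\emptyset$, put $F=(u_0+\rho)\sigma$. No other readings belong to $\mathcal B$.

### 6.4 Proof of Theorem 1

The functions $F,\Phi$ are step functions, and they satisfy (7) and (i) by construction.

*After the first proper entry.* A proper entry leads to a terminal firing with $\xi\in\mathcal E$, unless $\mathcal I$ ends first. The weight fired is transversal for $\xi$ with margin $\mu$. If it is a bolus, it is correct.

By (11) and (13), the next reading is outside all sites. By Lemma 2, a site is reached again within time $\vartheta$ of the terminal firing, unless $\mathcal I$ ends. At the first such reading, (13) gives $|\hat z-z_c|<\mu/2$. Then (11) gives $|\dot{\hat z}|>\mu/2$, so $|\dot z|>\mu/4$. By (12), this entry is proper. By induction, all later entries are proper and all later boluses are correct.

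*Before the first proper entry.* Suppose that $2r-1$ consecutive boluses occur in $\mathcal I$ at times $\theta_1<\dots<\theta_{2r-1}$, with no proper entry before the last one. By Lemma 2, consecutive times are less than $\vartheta$ apart, and the oscillation of $y$ between them is less than $\Delta/2$.

Boluses are fired only from the sites of the multiples of $\Delta$. All of these boluses therefore come from one site and have the same sign. Each changes $z^{(r-1)}$ by at least $\beta$ in the same direction, say upward. By (8) and (9), for $\theta_1<t'<\theta_r<t''<\theta_{2r-1}$,
$$z^{(r-1)}(t'')-z^{(r-1)}(t')\ge\beta-4rH\vartheta>\beta/2 . \tag{15}$$

On the other hand, $\theta_{j+1}-\theta_j\ge\sigma$. Apply (6) to $z-z_c$, first at $\theta_1,\dots,\theta_r$ and then at $\theta_r,\dots,\theta_{2r-1}$. By (13), both means of $z^{(r-1)}$ are smaller than $\beta/4$ in absolute value. This contradicts (15) and proves (ii).

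*No dose is missed.* Suppose that $\Gamma\ge\varepsilon$ on a quiet interval of length $\varepsilon>2\vartheta$. By the choice of $\sigma$, the sign of $\Lambda$ is constant there. The first half of the interval contains a proper entry.

By Lemma 1, in the second half the output traverses $[c-\Delta,c+\Delta]$ for some $c=j\Delta$ with $(-1)^j\Lambda>0$. The readings can skip neither the gap preceding the site of $c$ nor the site itself. They enter it properly and complete a passage before the traversal ends. The final pair belongs to $D_c$, so the neighborhood containing it is a bolus neighborhood. A bolus is fired, which is a contradiction. This proves (iii). ∎

### 6.5 Proofs of Theorem 2 and Corollary 1

With $s$ from (5), let $s_-=\lambda^*/(e^{aT^*}-1)$. In the desired 1-cycle, $s$ is a sawtooth $s^*$ that decays from $s_-+\lambda^*$ to $s_-$.

Apply Theorem 1 with $u_0=0$ and
$$\mathcal K=\{x\ge0,\ |x|\le R,\ y\ge Y_0/2\},\qquad\Gamma=s_--s,\qquad\Lambda=\underline\lambda+(\lambda^*-\underline\lambda)\psi(y).$$
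Here $0<\underline\lambda\le\min\lambda^*$, and the continuous function $\psi$ increases from $0$ on $y\le Y_1$ to $1$ on $y\ge2Y_1$. Take $\eta\le\varepsilon$. Then redefine
$$(F,\Phi)=(\underline\lambda,1)\ \text{ for }y<Y_0,\qquad(F,\Phi)=(\varepsilon,1)\ \text{ for }y>Y_2 .$$
These unit steps are called lower and upper *pauses*.

The constants are chosen in the order $Y_2,R,Y_1,\underline\lambda,Y_0,\varepsilon$. Implied constants depend only on $\mathcal P,\lambda^*,T^*$. For small $\varepsilon$, all weights are positive and every bolus is at least $\underline\lambda/2$. Between pauses, the steps are at most $\varepsilon$, so $y\ge Y_0/2$ as long as $|x|\le R$. Theorem 1 applies on such intervals.

*Step 1: Boundedness.* A window of unit length meets at most two intervals between pauses. While $|x|\le R$, properties (i) and (ii) therefore bound the total weight of the impulses in the window that are not correct boluses.

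The last correct bolus in the window is fired at $s<s_-$. By (5), the earlier ones weigh at most $e^as_-$ in total. The input per unit time is thus uniformly bounded. Hence, as long as $|x|\le R$,
$$|x(t)|\le c_1\big(1+e^{-c_2(t-t')}|x(t')|\big),\qquad t\ge t', \tag{16}$$
with $c_1,c_2>0$ independent of the constants being chosen. Since single weights are uniformly bounded, $c_1$ can be taken to cover a jump out of the ball as well.

Choose $Y_2$ so that $|x|\le2c_1$ implies $y<Y_2-1$. Since $z(t)\ge Ce^Ax(t-1)$ and $Ce^A>0$, there is $R_0\ge1$ such that $y(t)\le Y_2+1$ and $t\ge1$ imply $|x(t-1)|\le R_0$.

Every solution has such a time $t$. Otherwise, only upper pauses would occur after time $1$, and the state would ultimately be $O(\varepsilon)$, a contradiction. Take $R>c_1(1+R_0)$. By (16), every solution ultimately satisfies $|x|\le2c_1$ and has no upper pauses. For $x(0)=0$, this holds from the start.

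*Step 2: Lower pauses cease.* Once $|x|\le2c_1$, every window of a fixed length $L_1$ contains an impulse of weight at least $\underline\lambda/2$. Indeed, without one, no pause begins in the window and $s$ decays below $s_-/2$, after which (iii) forces a bolus. Consequently,
$$z(t)\ge\tfrac12\underline\lambda\min_{[1,L_1+1]}g$$
for all large $t$. If $x(0)=0$, the first impulse is $\underline\lambda$, and the bound holds for all $t\ge1$. Choose $Y_0$ so that this bound implies $y>2Y_0$. Then there is a final infinite interval without pauses. It equals $(1,\infty)$ when $x(0)=0$.

*Step 3: The regimen.* On this interval, while $s\le s_--\varepsilon$, a bolus arrives in every window of length $\varepsilon$. Hence $s$ reaches $s_--\varepsilon$ within time $O(\varepsilon/\underline\lambda)$, and thereafter $s\ge s_--O(\varepsilon)$.

Integrating (5) shows that every later window of a fixed length $L_2$ receives a total weight of at least one. Ultimately, then, $z\ge\min_{[1,L_2+1]}g$. This bound does not depend on $Y_1$ or $\underline\lambda$. Choose $Y_1$ so that it implies $y>2Y_1$, and hence $\Lambda=\lambda^*$.

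By (ii), all late boluses have weight $\lambda^*+O(\varepsilon)$ and are fired at $s=s_-+O(\varepsilon)$. From a bolus at $t_n$ until the next one,
$$s(t)=(s_-+\lambda^*)e^{-a(t-t_n)}+O(\varepsilon).$$
The spacing is therefore $T^*+O(\varepsilon)$, which proves (a).

The $j$th bolus before $t_n$ is displaced from $t_n-jT^*$ by $O(j\varepsilon)$. Since $g$ and $\dot g$ decay exponentially, summing the errors gives
$$z(t)=z^*(t-t_n)+O(\varepsilon)+o(1),$$
where $t_n$ is the latest bolus time. This proves (b).

*Step 4: No overshoot.* Let the plants be cascades and $x(0)=0$. Then $z=g_0*s$, where $g_0$ is the impulse response of the cascade with one pole $-a$ removed. It is positive for $t>0$, bounded, and exponentially decaying.

Fix a small $\tau_0>0$ before choosing $Y_1$. For small $\varepsilon$, Step 3 gives $s\ge s_-/2$ from time $1+\tau_0/2$ on. Thus $z(t)\ge\frac12s_-\int_0^{\tau_0/2}g_0$ for $t\ge1+\tau_0$. Decrease $Y_1$ so that this implies $y>2Y_1$.

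Next choose $\underline\lambda$ so small that a total weight $4r\underline\lambda$ keeps $y<Y_1/2$ and $s<s_-/2$. Auxiliary impulses add only $O(\varepsilon)$ to the state. By (i) and induction, the first $2r-1$ boluses have weights at most $2\underline\lambda$ and are fired at $y<Y_1$ and $s<s_-$. By (ii), all subsequent boluses are correct. Hence $s\le s_-+\lambda^*+O(\varepsilon)$ at all times, and the estimates of Step 3 hold from time $1+\tau_0$ on.

Given $t$, there is thus a shift of $s^*$ that differs from $s$ by $O((j+1)\varepsilon)$ in the $L^1$ norm on $[t-j-1,t-j]\cap[1+\tau_0,\infty)$, for every $j\ge0$. Since $g_0,s^*\ge0$ and $g_0*s^*=z^*$, the times after $1+\tau_0$ contribute at most $\max z^*+O(\varepsilon)$ to $z(t)$. The earlier times contribute $O(\underline\lambda+\tau_0)$. This proves (c). ∎

To obtain Corollary 1, let $y_c$ be the midpoint of the corridor, and take
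$$T^*=T,\qquad\lambda^*=\frac{T\,y_c^{1/\gamma}}{-CA^{-1}B}.$$
By (4), the output of the 1-cycle tends to $y_c$ as $T\to0$, uniformly in time and over the cohort. Apply Theorem 2 with small $T$ and $\nu$. ∎

### 6.6 Proof of Proposition 2

Let $C=[0\ 0\ 1]$. A 1-cycle with the reading $y$ has $\lambda=F(y)$ and $T=\Phi(y)$, and it corresponds to the gain $k(y)=y/(CX)$. Its Jacobian is
$$J=e^{AT}+k(F'e^{AT}B+\Phi'AX)C .$$
Since $\partial X/\partial T=(I-e^{AT})^{-1}AX$, the matrix determinant lemma gives
$$G\triangleq\frac{d\ln k}{d\ln y}=\frac{\det(I-J)}{\det(I-e^{AT})}.$$
It suffices to prove that $0<G\le c$ whenever $J$ is Schur stable. Indeed, the image under $\ln k$ of the set of stable readings in the corridor then has measure at most $c\ln(y^*_{\max}/y^*_{\min})$, and it contains $[\ln k_1,\ln k_2]$.

Stability gives $0<\det(I-J)<8$. Thus $G\to\infty$ is possible only along a sequence with $T\to0$. Conjugation by $\operatorname{diag}(1,g_1T,g_1g_2T^2)$ turns $AT$ into $S+O(T)$, where $S$ is the lower shift matrix. It turns $TAX/\lambda$ into $-(I+S/2+S^2/12)B+O(T)$. Coefficientwise, therefore,
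$$\det((1+\zeta)I-J)=\prod_{i=1}^3(\zeta+1-e^{-a_iT})+\kappa_1\Big(1+\frac{3\zeta}2+\frac{\zeta^2}2\Big)+\kappa_2\Big(1+\zeta+\frac{\zeta^2}{12}\Big)+O(\bar\kappa T),$$
where $\kappa_1=-kF'g_1g_2T^2\ge0$, $\kappa_2=k\Phi'\lambda g_1g_2T\ge0$, and $\bar\kappa=\kappa_1+\kappa_2$. Setting $\zeta=0$ shows that $\bar\kappa$ is bounded and $\bar\kappa/T^3\to\infty$. Pass to a subsequence along which $\kappa_1,\kappa_2$ converge.

If $\bar\kappa\to0$, the roots divided by $\bar\kappa^{1/3}$ tend to the cube roots of $-1$. Two of them have positive real part, so $J$ is unstable.

Otherwise, the characteristic polynomials tend to a cubic $\chi$ with $\chi(1)>0$ and roots $m_i$ in the closed unit disc. Then
$$\frac32\le\sum_i\operatorname{Re}\frac1{1-m_i}=\frac{\chi'(1)}{\chi(1)}=\frac{\frac32\kappa_1+\kappa_2}{\kappa_1+\kappa_2}.$$
This forces $\kappa_2=0$ and $|m_i|=1$ for all $i$. But then $\chi(0)=-1$, so $\chi$ has a root in $(0,1)$, a contradiction. ∎

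### 6.7 Proof of Theorem 3

By controllability, there is a row $P$ with $PB=1$ such that the polynomial $P\operatorname{adj}(\zeta I-A)B$ is Hurwitz. Put $s=Px$. In the controller canonical form, the first $d-1$ coordinates obey a stable system driven by $s$. Hence
$$|x(t)|\le c_3\Big(|x(0)|+\sup_{[0,t]}|s|\Big),\qquad\limsup_{t\to\infty}|x|\le c_3\limsup_{t\to\infty}|s| . \tag{17}$$

For $\lambda>0$, apply Theorem 1 with
$$\mathcal K=\{|s|\ge2\lambda,\ |x|\le R\},\qquad\Gamma=1,\qquad\Lambda=-\lambda\operatorname{sgn}s .$$
Take $u_0=0$ if $A$ is nonsingular. Otherwise take $u_0=1$, which is admissible because controllability then gives $B\notin\operatorname{Im}A$.

For small $\varepsilon$, all weights are at most $2\lambda$ in absolute value. On an interval $(t',t)$ spent in $\mathcal K$, the sign of $s$ is constant and there are at least $(t-t')/\varepsilon-1$ boluses. All but $2r-2$ of them reduce $|s|$ by at least $\lambda/2$. The flow and the auxiliary impulses add at most $c_R(t-t')+\lambda$, where $c_R$ is independent of $\varepsilon$. For small $\varepsilon$, therefore,
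$$|s(t)|\le|s(t'^+)|+5r\lambda-(t-t').$$

It follows that $|s|\le|s(0)|+(5r+6)\lambda$ up to and including a first exit from the ball $|x|\le R$. By (17), no exit occurs if $R$ is large. Every visit to $\mathcal K$ is then finite, and all visits after the first begin with $|s|\le4\lambda$. Ultimately $|s|\le(5r+4)\lambda$, and (17) proves the first statement for small $\lambda$.

Now let $\Phi\equiv T$. The sampled state evolves by the map $Q(x)=e^{AT}(x+F(Cx)B)$. Since $CB=0$, the map $x\mapsto x+F(Cx)B$ translates each hyperplane $\{Cx=\text{const}\}$ within itself. By Fubini's theorem, the Borel bijection $Q$ multiplies volume by $e^{T\operatorname{tr}A}\ge1$.

Let $E_n$ be the set of points in the ball of radius $R_2$ whose iterates, from the $n$th on, lie in the ball of radius $R_1$. The volume of $E_n$ is at most that of the smaller ball. The sets $E_n$ increase, so their union cannot be the larger ball. ∎

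## Conclusions

The absence of memory in a pulse-modulated controller does not prevent it from individualizing a dosing regimen. For a compact cohort of minimal stable positive plants (1), with a common order and a common relative degree of at least two, one pair of step modulation functions solves the corridor problem from all nonnegative initial states. The frequency modulation stores measurements in the position of the next reading, and this allows a model-based dosing rule to be followed without the model.

The price is rapid auxiliary firing and a small tolerance to measurement errors. It remains open how much patient variability can be handled when the minimal firing interval and the sensor accuracy are prescribed, or when the modulation functions must be continuous.
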